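\documentclass[11pt]{article}
\usepackage[height=220mm,width=150mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Complex Sparse Phase Retrieval with Redundant Dictionary\\ via Linear Restricted Isometries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}\,\,
Real sparse phase retrieval is guaranteed by a condition on the linear measurements alone, the strong dictionary restricted isometry property (S-DRIP). Voroninski and Xu \cite{VX16} and Huo and Xiao \cite{HX25} left open whether such a theory exists for complex signals. In this paper, we give one. We first prove that the ordinary $(\ell_p,\ell_2)$ restricted isometry property of order $2k$, for $1\le p<\infty$ and $p\ne2$, implies stable phase retrieval of complex dictionary-$k$-sparse signals whenever its distortion is below an explicit constant $\kappa_p$. The $\ell_q$-analysis model is then stable at order $2k$ for small $q$, and for all $0<q\le 1$ if the order is a large multiple of $k$. The constant $\kappa_p$ is best possible, and $\kappa_1=\pi/(2\sqrt2)$ is best possible in every dimension $n\ge 2$. For $p=1$ and near-isometries of the whole space, we also find the exact dimension-free threshold for PhaseLift. We then show that the S-DRIP in its usual form, which tests halves of the rows, does not extend to the complex field. If the ratio of its constants is below $(1-\log2)/2$, it does not imply injectivity, and any fixed larger ratio is unattainable at large orders. It does extend when a smaller fraction $\beta$ of the rows is tested. A ratio above $\beta(1-\cos\pi\beta)$ suffices, this bound is optimal within a factor of $3$, and complex Gaussian matrices meet it for $\beta\le1/10$.

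\section{Introduction}\label{sec:intro}
Phase retrieval asks for a signal $x_0\in\mathbb{H}^n$, where $\mathbb{H}=\mathbb{R}$ or $\CC$, given a noisy copy of the magnitudes $|Ax_0|$. Here $A=[a_1,\dots,a_m]^*\in\mathbb{H}^{m\times n}$ is known. The data do not change when $x_0$ is multiplied by a unimodular scalar, so errors are measured by
\[
d(x,y):=\min_{|c|=1}\|x-cy\|_2 .
\]

In compressed sensing, a single inequality for the matrix, the restricted isometry property (RIP), yields recovery of all sparse signals. For real phaseless measurements, Voroninski and Xu \cite{VX16} found a substitute, the strong RIP, which asks that every half of the rows of $A$ satisfy an RIP. Stability under this condition was proved in \cite{GWX16}. The reason it works is that $|Ax|=|Ay|$ forces $a_i^*x=a_i^*y$ for half of the indices, or $a_i^*x=-a_i^*y$ for half of them.

Many signals are sparse only in a redundant dictionary $D\in\mathbb{H}^{n\times N}$ \cite{CEN11}. For these one uses the $\ell_q$-analysis model
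\begin{equation}\label{model}
\min\|D^*x\|_q^q\quad\mbox{subject to}\quad\big\||Ax|-|Ax_0|\big\|_p\le\epsilon,
\end{equation}
with $0<q\le1$ and usually $p=2$. Gao \cite{Gao17} introduced the strong dictionary RIP (S-DRIP) and treated $q=1$. Cao and Huang \cite{CH22} and Huo and Xiao \cite{HX25} treated $q\le1$. All these S-DRIP theorems are real. Over $\CC$ the $m$ relative phases may all be different, as the partitions in the complex null space property \cite{WX14,HX25} show, and so there is no majority to pass to. The complex case is left open in \cite[Section 6]{VX16} and in the conclusion of \cite{HX25}.

The known complex guarantees use hypotheses of another kind. Xia and Xu \cite{XX21} and Xia and Huo \cite{XH25} assume an RIP for the lifted map $X\mapsto(a_i^*Xa_i)_i$ on sparse matrices of rank two, and \cite{XX24} assumes that $x\mapsto|Ax|$ is bi-Lipschitz. These hypotheses already contain the injectivity of the phaseless map. Other results concern particular random models \cite{DR19,KS20} or specially designed products of matrices \cite{IVW17}. The same gap appears in function spaces. Freeman, Oikhberg, Pineau and Taylor \cite{FOPT24} showed that a subspace of real $L_p$ isometric to $L_r$, $p<r\le2$, does stable phase retrieval. They also showed that their real criterion, the absence of almost disjoint pairs, fails over $\CC$. Its complex replacement \cite{CGH25} is again a condition on a quadratic expression.

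We prove that inequalities for norms of the linear measurements $Ax$ are enough over $\CC$, and we determine how strong they have to be.
\begin{enumerate}
\item Suppose that $L\|x\|_2\le\|Ax\|_1\le U\|x\|_2$ for all dictionary-$2k$-sparse $x$, with
\[
U/L<\frac{\pi}{2\sqrt2}.
\]
Then $|Ax|$ stably determines every complex dictionary-$k$-sparse $x$, and (\ref{model}) with $p=1$ is stable for small $q$. No larger constant works, in any dimension $n\ge2$ or at any order. There is an optimal constant for every finite $p\ge1$ other than $2$ (Theorems \ref{thm:lp} and \ref{thm:sharp}).
\item If the same inequality holds on all of $\CC^n$ with $U/L<\kappa_*\approx1.0425$, then the convex program PhaseLift stably recovers every signal. No larger constant works in all dimensions (Theorem \ref{thm:lift}).
\item The S-DRIP, imposed on every fraction $\beta$ of the rows, gives stable complex recovery when the ratio of its constants exceeds $\beta(1-\cos\pi\beta)$ (Theorem \ref{thm:sdrip}). It follows that $O(k\log(eN/k))$ independent isotropic subgaussian rows suffice as soon as their linear marginals obey a small-ball bound at one radius. The entries of a row need not be independent (Corollary \ref{cor:random}).
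\item For the usual fraction $\beta=\frac12$, a fixed lower bound on this ratio is either insufficient or unattainable at large orders, with the possible exception of one borderline value (Theorem \ref{thm:half}).
\end{enumerate}
The idea is to replace the majority argument by an average over the global phase. The mean of $\|A(u+cv)\|_p^p$ over $|c|=1$ depends only on $|Au|$ and $|Av|$. If these agree and $u\perp v$, the mean takes a value that a near-isometry cannot produce when $p\neq2$. For the S-DRIP we use arcs of nearby phases instead of classes of equal phases.

Section \ref{sec:pre} contains the definitions and two reductions. Section \ref{sec:lp} treats $(\ell_p,\ell_2)$ isometries, and Section \ref{sec:sdrip} treats the S-DRIP. Section \ref{sec:con} lists what remains open. Three lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:pre}
From now on the scalars are complex, and $D\in\CC^{n\times N}$ is a tight frame with $DD^*=I_n$. Thus $\|D^*x\|_2=\|x\|_2$ and $\|Dz\|_2\le\|z\|_2$. Write $[1:m]=\{1,\dots,m\}$. For $T\subseteq[1:N]$, let $E_T$ be the span of the columns of $D$ indexed by $T$. The set of dictionary-$s$-sparse signals is
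\[
D\CC_s^N:=\bigcup_{|T|\le s}E_T .
\]
The vector $z_T$ agrees with $z$ on $T$ and vanishes elsewhere, and $\sigma_k(z)_q:=\min_{|T|\le k}\|z-z_T\|_q$. The matrix $A_I$ consists of the rows of $A$ indexed by $I$. Orders $tk$ are always integers.

\begin{Definition}[$(\ell_p,\ell_2)$-DRIP]
Let $1\le p<\infty$. A matrix $A\in\CC^{m\times n}$ has the $(\ell_p,\ell_2)$-DRIP of order $s$ with constants $0<L\le U$ if
\begin{equation}\label{eq:drip}
L\|x\|_2\le\|Ax\|_p\le U\|x\|_2
\end{equation}
for all $x\in D\CC_s^N$. We call $U/L$ the distortion.
\end{Definition}

For $p=2$ this is the D-RIP of \cite{CEN11}. For $p=1$ it is a standard condition in linear and phase-only compressed sensing \cite{CS08,FDVJ20}.

\begin{Definition}[S-DRIP at level $\beta$]
Let $0<\beta\le1$. A matrix $A\in\CC^{m\times n}$ has the S-DRIP of order $s$ at level $\beta$ with constants $0<\theta_-\le\theta_+$ if
\[
\theta_-\|x\|_2^2\le\|A_Ix\|_2^2\le\theta_+\|x\|_2^2
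\]
for all $x\in D\CC_s^N$ and all $I\subseteq[1:m]$ with $|I|\ge\beta m$.
\end{Definition}

The definition in \cite{VX16,Gao17,HX25} is the real version with $\beta=\frac12$, scaled so that $\theta_\pm\in(0,2)$. Only the ratio $\theta_-/\theta_+$ will matter here.

We shall show that each of these conditions, with suitable constants, implies
\begin{equation}\label{eq:bilip}
\lambda\,d(x,y)\le\big\||Ax|-|Ay|\big\|_p\le U\,d(x,y)\qquad(x,y\in E_T,\ |T|\le s)
\end{equation}
with $\lambda>0$. If $s\ge2k$, then (\ref{eq:bilip}) applies to every pair $x,y\in D\CC_k^N$. The upper bound is immediate from $\|Ax\|_p\le U\|x\|_2$. For the lower bound it is enough to test orthogonal pairs, by the following known reduction. We include its short proof.

\begin{Lemma}[see {\cite[Section 3.2]{FOPT24}}]\label{lem:orth}
For $x,y\in\CC^n$ there are orthogonal $u,v\in\operatorname{span}\{x,y\}$ such that $\|u\|_2^2+\|v\|_2^2=d(x,y)^2$ and $\big||Au|-|Av|\big|\le\big||Ax|-|Ay|\big|$ in each coordinate.
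\end{Lemma}

\begin{proof}
Rotate $y$ so that $\langle x,y\rangle\ge0$, and put $w=(x+y)/2$ and $h=(x-y)/2$. Then $\langle w,h\rangle$ is real and $d(x,y)=2\|h\|_2\le2\|w\|_2$. If $h=0$, take $u=v=0$. Otherwise let $r=\|h\|_2/\|w\|_2\le1$, $u=rw+h$ and $v=rw-h$. These vectors are orthogonal and have the stated norms. For scalars $z_1,z_2$, not both zero,
\[
\big||rz_1+z_2|-|rz_1-z_2|\big|=\frac{4|\operatorname{Re}(z_1\bar z_2)|}{|z_1+z_2/r|+|z_1-z_2/r|}.
\]
The denominator is even and convex in $1/r$, so the quotient is nondecreasing in $r>0$. Apply this to $z_1=a_i^*w$ and $z_2=a_i^*h$.
\end{proof}

The next lemma passes from (\ref{eq:bilip}) to the model (\ref{model}). It is a form of the usual block argument; compare \cite{CEN11,XX24}. Its proof is in the appendix.

\begin{Lemma}\label{lem:transfer}
Suppose that (\ref{eq:bilip}) holds with $s=tk$, where $t\ge2$. Let $0<q\le1$, and assume that
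\begin{equation}\label{eq:rho}
\rho:=\sqrt2\,\min\Big\{1,\frac32\sqrt q\Big\}\Big(1+\frac U\lambda\Big)(t-1)^{\frac12-\frac1q}<1 .
\end{equation}
Let $x_0,\hat x\in\CC^n$ satisfy $\|D^*\hat x\|_q\le\|D^*x_0\|_q$ and $\||A\hat x|-|Ax_0|\|_p\le\epsilon$. Then
\begin{equation}\label{eq:error}
d(\hat x,x_0)\le c_1\epsilon+c_2\frac{\sigma_k(D^*x_0)_q}{k^{\frac1q-\frac12}},
\qquad
c_1=\frac{2^{\frac1q-1}}{\lambda(1-\rho^q)^{\frac1q}},\quad
c_2=\frac{2^{\frac2q-1}\rho}{(1-\rho^q)^{\frac1q}} .
\end{equation}
\end{Lemma}

Condition (\ref{eq:rho}) holds with $t=2$ when $q<\frac29(1+U/\lambda)^{-2}$. It holds for all $0<q\le1$ when $t>1+2(1+U/\lambda)^2$. Recovery is exact if $\epsilon=0$ and $D^*x_0$ is $k$-sparse.

Finally, we fix some random variables, all independent. The $\xi_j$ are uniform on the unit circle $\mathbb S$, and $\phi$ is uniform on $[0,2\pi]$. The variables $\gamma,\gamma_j$ are standard complex Gaussians, so $|\gamma|^2$ is exponential with mean $1$ and $\EE|\gamma|=\sqrt\pi/2$. If $|x_1|^2+|x_2|^2=1$, then $|x_1\xi_1+x_2\xi_2|^2$ is distributed as
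\[
Y_b:=1+b\cos\phi,\qquad b=2|x_1x_2|\in[0,1].
\]
For convex $F$ the function $b\mapsto\EE F(Y_b)$ is even and convex on $[-1,1]$. Hence
\begin{equation}\label{eq:convex}
F(1)\le\EE F(Y_b)\le\EE F(Y_1),
\end{equation}
and both inequalities are reversed for concave $F$.

\section{\texorpdfstring{$(\ell_p,\ell_2)$}{(lp,l2)}-DRIP for Stable Recovery of Complex Signals}\label{sec:lp}

\subsection{The \texorpdfstring{$\ell_q$}{lq}-Analysis Model}
Let $dc$ be the uniform probability measure on $\mathbb S$, and define
\[
\mu_p:=\frac1{\sqrt2}\Big(\int_{\mathbb S}|1+c|^p\,dc\Big)^{1/p},\qquad\kappa_p:=\max\{\mu_p,\mu_p^{-1}\}.
\]
The number $\mu_p$ increases strictly with $p$, and $\mu_2=1$. Thus $\kappa_p>1$ for $p\ne2$. In particular, $\kappa_1=\pi/(2\sqrt2)\approx1.1107$.

\begin{Theorem}\label{thm:lp}
Let $1\le p<\infty$, $p\ne2$ and $t\ge2$. Suppose that $A\in\CC^{m\times n}$ has the $(\ell_p,\ell_2)$-DRIP of order $tk$ with $U/L<\kappa_p$, and put $\lambda=L-U/\kappa_p$.
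\begin{enumerate}
\item[(a)] The bound (\ref{eq:bilip}) holds with $s=tk$. In particular, $\||Ax|-|Ay|\|_p\ge\lambda\,d(x,y)$ for all $x,y\in D\CC_k^N$.
\item[(b)] If $q\in(0,1]$ satisfies (\ref{eq:rho}), then for every $x_0\in\CC^n$ every solution $\hat x$ of (\ref{model}) obeys (\ref{eq:error}).
\end{enumerate}
\end{Theorem}

\begin{proof}
Fix $T$ with $|T|\le tk$. By Lemma \ref{lem:orth}, homogeneity and symmetry, it suffices to consider orthogonal $u,v\in E_T$ with
\begin{equation}\label{eq:uv}
\|u\|_2^2+\|v\|_2^2=1,\qquad\|v\|_2\le2^{-1/2}\le\|u\|_2,
\end{equation}
and to show that $f=|Au|$ and $g=|Av|$ satisfy $\|f-g\|_p\ge\lambda$.

On pairs of vectors in $\CC^m$ consider the norm
\[
M(y,z):=\Big(\int_{\mathbb S}\|y+cz\|_p^p\,dc\Big)^{1/p}.
\]
It satisfies $M(y,0)=M(0,y)=\|y\|_p$ and $M(y,y)=\sqrt2\mu_p\|y\|_p$. Rotating $c$ separately in each coordinate shows that $M(y,z)=M(|y|,|z|)$. Every $u+cv$ is a unit vector in $E_T$, so
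\[
L\le M(Au,Av)=M(f,g)\le U .
\]
If $p<2$, then
\[
L\le M(g,g)+M(f-g,0)\le\mu_pU+\|f-g\|_p,
\]
which gives $\|f-g\|_p\ge\lambda$. If $p>2$, then
\[
\mu_pL\le M(f,f)\le M(f,g)+M(0,f-g)\le U+\|f-g\|_p,
\]
which gives $\|f-g\|_p\ge\kappa_p\lambda\ge\lambda$. This proves (a). Part (b) follows from Lemma \ref{lem:transfer}, since $x_0$ is feasible for (\ref{model}).
\end{proof}

Beyond $\kappa_p$, even $1$-sparse signals can have the same measurements. Let $e_1,\dots,e_n$ denote the standard basis.

\begin{Theorem}\label{thm:sharp}
Let $\kappa>\kappa_p$. Assume that either $n=2$ and $1\le p<\infty$, or $n\ge2$ and $p=1$. Then for some $m$ there is a matrix $A\in\CC^{m\times n}$ that satisfies (\ref{eq:drip}) on all of $\CC^n$ with $U/L<\kappa$, and for which $|Ae_1|=|Ae_2|$.
\end{Theorem}

The difficulty is to add $n-2$ columns without increasing the distortion. This needs the following lemma, which is proved in the appendix.

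\begin{Lemma}\label{lem:moment}
Let $w,x_1,x_2\in\CC$ and $\nu\ge0$. Then
\begin{align}
\EE|w+\sqrt\nu\gamma|&\le\Big(|w|^2+\frac{\pi\nu}4\Big)^{1/2},\label{eq:upper}\\
\EE|x_1\xi_1+x_2\xi_2+\sqrt\nu\gamma|&\ge\frac{2\sqrt2}\pi\Big(|x_1|^2+|x_2|^2+\frac{\pi\nu}4\Big)^{1/2}.\label{eq:lower}
\end{align}
The first inequality is strict if $w\ne0$ and $\nu>0$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $a_1,a_2,\dots$ be independent copies of a random vector $a$ with $\EE\|a\|_2^p<\infty$. By the uniform law of large numbers, $m^{-1}\|Ax\|_p^p\to\EE|a^*x|^p$ uniformly on the unit sphere, almost surely. It is therefore enough to find an $a$ whose first two entries have equal modulus, and for which $(\EE|a^*x|^p)^{1/p}$ lies between $\mu_p$ and $1$ for all unit $x$.

For $n=2$, take $a=(\xi_1,\xi_2)$. Then $\EE|a^*x|^p=\EE Y_b^{p/2}$. By (\ref{eq:convex}), this lies between $1$ and $\EE Y_1^{p/2}=\mu_p^p$.

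For $p=1$, take $a=(\xi_1,\xi_2,\frac2{\sqrt\pi}\gamma_3,\dots,\frac2{\sqrt\pi}\gamma_n)$. For a unit vector $x$, the variable $a^*x$ is distributed as $W+\sqrt\nu\gamma$, where $W=x_1\xi_1+x_2\xi_2$ and $\pi\nu/4=\sum_{j\ge3}|x_j|^2$. By (\ref{eq:lower}), (\ref{eq:upper}) and Jensen's inequality,
\[
\mu_1\le\EE|a^*x|\le\EE\big(|W|^2+\pi\nu/4\big)^{1/2}\le1 .\qedhere
\]
\end{proof}

\begin{Remark}
For $p=1$, $L=1-\delta$ and $U=1+\delta$, the condition of Theorem \ref{thm:lp} reads
\[
\delta<\frac{\pi-2\sqrt2}{\pi+2\sqrt2}\approx0.0525 .
\]
When $n,k\ge2$, this is sharp for part (a) for every dictionary. Indeed, a unitary change of variables in Theorem \ref{thm:sharp} moves $e_1,e_2$ into the span of two columns of $D$. For $p=2$ no condition on the distortion can work, as $A=D=I_n$ shows. If $p<2$ and the constraint in (\ref{model}) is stated in $\ell_2$, then (\ref{eq:error}) holds with $m^{1/p-1/2}\epsilon$ in place of $\epsilon$.
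\end{Remark}

\begin{Remark}
The proof of Theorem \ref{thm:lp}(a) works unchanged when the sum over the rows is an integral. Thus a subspace of a complex $L_p$ space does stable phase retrieval, in the sense of \cite{FOPT24}, if its Banach--Mazur distance to a Hilbert space is less than $\kappa_p$.
\end{Remark}

\subsection{The PhaseLift Model}
The problem (\ref{model}) is not convex. When (\ref{eq:drip}) holds on the whole space, a similar average shows that a convex program succeeds. Put $\mathcal A(X):=(a_i^*Xa_i)_{i=1}^m$. Given $y=\mathcal A(x_0x_0^*)+e$, PhaseLift \cite{CSV13}, in the form used in \cite{CL14}, solves
\begin{equation}\label{eq:phaselift}
\min\|\mathcal A(X)-y\|_1\quad\mbox{subject to}\quad X\succeq0 .
\end{equation}
Let $\|\cdot\|_*$ be the nuclear norm. Set $\tilde\gamma=2\gamma/\sqrt\pi$, so that $\EE|\tilde\gamma|=1$, and define $\kappa_*$ by
\begin{equation}\label{eq:kstar}
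\kappa_*^{-1}:=\min_{0\le\alpha\le\pi/2}\EE|\cos\alpha+\tilde\gamma\sin\alpha| .
\end{equation}
Lemma \ref{lem:moment} gives $\kappa_*>1$. Numerically $\kappa_*\approx1.0425$, but the proof does not use this value.

\begin{Theorem}\label{thm:lift}
\begin{enumerate}
\item[(a)] Suppose that $L\|x\|_2\le\|Ax\|_1\le U\|x\|_2$ for all $x\in\CC^n$, with $U/L<\kappa_*$. Put $\lambda=L-U/\kappa_*$ and $C_A=9mU^2/(L\lambda)^2$. Then
\[
\|X-x_0x_0^*\|_*\le C_A\|\mathcal A(X-x_0x_0^*)\|_1\qquad\mbox{for all }x_0\in\CC^n\mbox{ and }X\succeq0 .
\]
Hence every solution $\hat X$ of (\ref{eq:phaselift}) satisfies $\|\hat X-x_0x_0^*\|_*\le2C_A\|e\|_1$.
\item[(b)] Let $\kappa>\kappa_*$. For all large $n$, there are a matrix $A$ that satisfies the same two-sided bound with $U/L<\kappa$, and a matrix $X\succeq0$, such that $\mathcal A(X)=\mathcal A(e_1e_1^*)$ and $\operatorname{tr}X<1$.
\end{enumerate}
\end{Theorem}

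\begin{proof}
(a) The matrix $H=X-x_0x_0^*$ has at most one negative eigenvalue. Write $H=P-uu^*$ with $P\succeq0$ and $Pu=0$, where $u$ may be zero. Set
\[
f_i=|a_i^*u|,\qquad g_i=(a_i^*Pa_i)^{1/2},\qquad\Delta=\|f-g\|_1,\qquad S=\sum_i\min\{f_i,g_i\}.
\]
We linearize $g$ by the classical Gaussian device of Marcinkiewicz and Zygmund \cite{MZ39}. Let $P=\sum_jp_jv_jv_j^*$ be a spectral decomposition. Put $w=\sum_j\sqrt{p_j}\,\tilde\gamma_jv_j$, with independent copies $\tilde\gamma_j$ of $\tilde\gamma$, and $b=\EE\|w\|_2$. Then $w\perp u$, and $a_i^*w$ is distributed as $g_i\tilde\gamma$. Hence $\EE\|Aw\|_1=\|g\|_1$, and
\begin{equation}\label{eq:fg}
L\|u\|_2\le\|f\|_1\le U\|u\|_2,\qquad Lb\le\|g\|_1\le Ub .
\end{equation}
Jensen's inequality also gives $b\ge(\sum_jp_j(\EE|\tilde\gamma_j|)^2)^{1/2}=(\operatorname{tr}P)^{1/2}$.

Let $\alpha$ attain the minimum in (\ref{eq:kstar}), and put $z=u\cos\alpha+w\sin\alpha$. By (\ref{eq:fg}), both $\|u\|_2$ and $b$ are at least $S/U$. Using Jensen's inequality again,
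\[
\EE\|Az\|_1\ge L\big(\|u\|_2^2\cos^2\alpha+b^2\sin^2\alpha\big)^{1/2}\ge LS/U .
\]
On the other hand, rotation invariance and the triangle inequality give
\[
\EE\|Az\|_1=\sum_i\EE|f_i\cos\alpha+g_i\tilde\gamma\sin\alpha|\le S/\kappa_*+\Delta .
\]
Therefore $S\le U\Delta/\lambda$. Since $\lambda\le U$, it follows that
\[
L(\|u\|_2+b)\le\|f\|_1+\|g\|_1=2S+\Delta\le3U\Delta/\lambda .
\]
The claim now follows from $\|H\|_*=\|u\|_2^2+\operatorname{tr}P\le(\|u\|_2+b)^2$ and
\[
\Delta^2\le m\sum_i(f_i-g_i)^2\le m\sum_i|f_i^2-g_i^2|=m\|\mathcal A(H)\|_1 .
\]

(b) Let $\Theta$ be uniform on the unit sphere of $\CC^{n-1}$, and put $a=(1,2\sqrt{(n-1)/\pi}\,\Theta)$. For a unit vector $x$ with $|x_1|=\cos\alpha$,
\[
\EE|a^*x|=\EE\big|\cos\alpha+2\sqrt{(n-1)/\pi}\,\Theta_1\sin\alpha\big| .
\]
Realize $\Theta$ as a normalized Gaussian vector. Then $\EE|\sqrt{n-1}\,\Theta_1-\gamma_1|\to0$ as $n\to\infty$. By (\ref{eq:upper}) and (\ref{eq:kstar}), $\EE|a^*x|$ lies in $[\kappa_*^{-1}-o(1),1+o(1)]$, uniformly in $x$. Sample enough rows, as in the proof of Theorem \ref{thm:sharp}. The matrix $X=\frac{\pi}{4(n-1)}(I_n-e_1e_1^*)$ has trace $\pi/4$, and $a^*Xa=1=|a^*e_1|^2$.
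\end{proof}

\begin{Remark}
If $L$, $U$ and $\lambda$ are of order $m$, as for a matrix with standard Gaussian entries and enough rows, the error in (a) is $O(\|e\|_1/m)$. This is the rate that Cand\`es and Li \cite{CL14} proved for Gaussian matrices. Here it follows from one deterministic inequality for vectors.
\end{Remark}

\section{S-DRIP for Stable Recovery of Complex Dictionary-Sparse Signals}\label{sec:sdrip}
In this section $p=2$, so that (\ref{model}) is the complex version of the model in \cite{CH22,HX25}.

\subsection{Small Levels}

\begin{Theorem}\label{thm:sdrip}
Let $t\ge2$, and let $\beta m$ be an integer. Suppose that $A\in\CC^{m\times n}$ has the S-DRIP of order $tk$ at level $\beta$ with
\begin{equation}\label{eq:ratio}
\frac{\theta_-}{\theta_+}>\beta(1-\cos\pi\beta).
\end{equation}
Put $U=\sqrt{\theta_+}$ and $\lambda=\sqrt{\theta_-}-\sqrt{\beta(1-\cos\pi\beta)\theta_+}$. Then (\ref{eq:bilip}) holds with $p=2$ and $s=tk$. If $q\in(0,1]$ satisfies (\ref{eq:rho}), then for every $x_0\in\CC^n$ every solution $\hat x$ of (\ref{model}) obeys (\ref{eq:error}).
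\end{Theorem}

\begin{proof}
As before, let $u,v\in E_T$ be orthogonal and satisfy (\ref{eq:uv}), where $|T|\le tk$. Put $f=|Au|$ and $g=|Av|$. Choose $\varphi_i\in[0,2\pi)$ such that
\[
|a_i^*u-e^{\ii\varphi_i}a_i^*v|=|f_i-g_i| .
\]
Reorder the rows so that $\varphi_1\le\dots\le\varphi_m$, and set $\varphi_{i+m}=\varphi_i+2\pi$. With $r=\beta m$, define for $j\in[1:m]$
\[
I_j=\{j,\dots,j+r-1\}\ (\mathrm{mod}\ m),\qquad l_j=\varphi_{j+r}-\varphi_j\in[0,2\pi],\qquad\omega_j=e^{\ii(\varphi_j+l_j/2)} .
\]
For $i\in I_j$ we have $|e^{\ii\varphi_i}-\omega_j|\le2\sin(l_j/4)$. Since $u-\omega_jv$ is a unit vector in $E_T$,
\begin{equation}\label{eq:window}
\sqrt{\theta_-}\le\|A_{I_j}(u-\omega_jv)\|_2\le\|f-g\|_2+2\sin(l_j/4)\,\|A_{I_j}v\|_2 .
\end{equation}
The mean of the $l_j$ is $2\pi\beta$, and each row belongs to exactly $r$ of the sets $I_j$. As the sine is concave on $[0,\pi/2]$, we get
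\[
\frac1m\sum_j\sin(l_j/4)\le\sin\frac{\pi\beta}2,\qquad
\frac1m\sum_j\|A_{I_j}v\|_2^2=\beta\|Av\|_2^2\le\frac{\beta\theta_+}2 .
\]
The geometric means obey the same bounds. So for some $j$ the last term of (\ref{eq:window}) is at most
\[
2\sin(\pi\beta/2)\sqrt{\beta\theta_+/2}=\sqrt{\beta(1-\cos\pi\beta)\theta_+}\,.
\]
Thus $\|f-g\|_2\ge\lambda$. Lemmas \ref{lem:orth} and \ref{lem:transfer} finish the proof.
\end{proof}

\begin{Remark}\label{rem:three}
At every level, (\ref{eq:ratio}) is optimal within a factor of $3$. Take $D=I_2$ and the rows $m^{-1/2}(1,e^{2\pi\ii j/m})$, $j\in[1:m]$. Then $|Ae_1|=|Ae_2|$ and $\theta_+=1$. The lowest fraction $\beta$ of the values of $Y_b$ contributes $\beta-b\sin(\pi\beta)/\pi$ to its mean. So as $m\to\infty$, the best $\theta_-$ tends to
\[
\beta-\frac{\sin\pi\beta}\pi\ge\frac13\beta(1-\cos\pi\beta),
\]
where we used the elementary inequality $3\sin z\le z(2+\cos z)$ for $z\ge0$.
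\end{Remark}

The right side of (\ref{eq:ratio}) is at most $\pi^2\beta^3/2$. For complex Gaussian matrices, the ratio $\theta_-/\theta_+$ can be made close to
\[
G(\beta):=\int_0^{-\log(1-\beta)}ye^{-y}\,dy=\beta+(1-\beta)\log(1-\beta)\ge\frac{\beta^2}2,
\]
which is larger when $\beta$ is small. The next lemma makes this precise. A random vector $a$ is isotropic if $\EE aa^*=I_n$, and $K$-subgaussian if $\EE\exp(|a^*x|^2/K^2)\le2$ for all unit $x$.

\begin{Lemma}\label{lem:sample}
Let $a$ be isotropic and $K$-subgaussian, and let the rows of $A$ be independent copies of $a^*/\sqrt m$. Let $0<\tau,\eta\le1$ and $1\le s\le N$, and put $h=\sup_{\|x\|_2=1}\EE(\tau-|a^*x|^2)_+$. There are $C,c>0$, depending only on $K$ and $\eta$, such that if $m\ge Cs\log(eN/s)$, then with probability at least $1-2e^{-cm}$,
\[
\frac{\tau|I|}m-h-\eta\le\|A_Ix\|_2^2\le1+\eta
\]
for all $I\subseteq[1:m]$ and all unit vectors $x\in D\CC_s^N$.
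\end{Lemma}

\begin{proof}
Fix $T$ with $|T|=s$. Bernstein's inequality on a $\frac14$-net of the unit sphere of $E_T$ gives the upper bound on $E_T$, except with probability $2\cdot9^{2s}e^{-c(K,\eta)m}$; see \cite[Section 4.6]{Ver18}. On this event the function
\[
\Phi(x)=\frac1m\sum_{i=1}^m\big(\tau-m|(Ax)_i|^2\big)_+
\]
is $3$-Lipschitz on $E_T$, because $z\mapsto(\tau-|z|^2)_+$ is $2$-Lipschitz. By Hoeffding's inequality, $\Phi\le h+\eta/2$ on an $\frac\eta6$-net of the sphere, except with probability $(1+12/\eta)^{2s}e^{-m\eta^2/2}$. Then $\Phi\le h+\eta$ on the whole sphere. Since $y\ge\tau-(\tau-y)_+$, we have $\|A_Ix\|_2^2\ge\tau|I|/m-\Phi(x)$. A union bound over the at most $(eN/s)^s$ sets $T$ completes the proof.
\end{proof}

\begin{Corollary}\label{cor:random}
Let $a$ and $A$ be as in Lemma \ref{lem:sample}, and let $t\ge2$ and $tk\le N$. Assume one of the following.
\begin{enumerate}
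\item[(a)] The vector $a$ is standard complex Gaussian, $0<\beta\le\frac1{10}$, and $\beta m$ is an integer.
\item[(b)] For one number $\delta\in(0,1]$,
\begin{equation}\label{eq:smallball}
\PP\big(|a^*x|\le\delta\big)\le\delta/6\qquad\mbox{for all unit }x\in\CC^n,
\end{equation}
and $\beta=\lceil\delta m/4\rceil/m$.
\end{enumerate}
If $m\ge Ctk\log(eN/(tk))$, then with probability at least $1-2e^{-cm}$ the hypothesis of Theorem \ref{thm:sdrip} holds, with $U\le\sqrt2$ and $\lambda\ge c$. The constants $C,c>0$ depend only on $\beta$ in case (a), and only on $K$ and $\delta$ in case (b).
\end{Corollary}

\begin{proof}
In case (a), take $\tau=-\log(1-\beta)$. Then $h=\tau-\beta$, and $\tau\beta-h=G(\beta)\ge\beta^2/2>\pi^2\beta^3/2$. In case (b), take $\tau=\delta^2$. Then $h\le\delta^3/6$, so $\tau\beta-h\ge\delta^3/12$. Also $\pi^2\beta^3/2\to\pi^2\delta^3/128<\delta^3/12$ as $m\to\infty$. In both cases, apply Lemma \ref{lem:sample} with $\eta$ small and $C$ large.
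\end{proof}

\begin{Remark}
The bound $\delta/6$ in (\ref{eq:smallball}) cannot be replaced by $2\delta$. A real standard Gaussian vector satisfies the latter bound for all $\delta$ and all complex unit $x$, since the real or the imaginary part of $x$ has norm at least $2^{-1/2}$. But a real matrix has $|Ax|=|A\bar x|$ for every $x$.
\end{Remark}

\subsection{The Level One Half}
We now show that the level had to be changed. Put
\[
G_0:=G(1/2)=\frac{1-\log2}2\approx0.153 .
\]

\begin{Theorem}\label{thm:half}
Let $D=I_n$ and $0<\eta<G_0$. There are constants $s_0$ and $C$, depending only on $\eta$, with the following properties.
\begin{enumerate}
\item[(a)] If $s_0\le s\le n$, then no complex matrix has the S-DRIP of order $s$ at level $\frac12$ with $\theta_-/\theta_+\ge G_0+\eta$.
\item[(b)] If $2\le s\le n$ and $m\ge Cs\log(en/s)$, then some $A\in\CC^{m\times n}$ has the S-DRIP of order $s$ at level $\frac12$ with $\theta_-/\theta_+\ge G_0-\eta$, and yet $|Ae_1|=|Ae_2|$.
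\end{enumerate}
\end{Theorem}

Part (b) rests on the fact that two Gaussian columns can be replaced by unimodular ones at no cost in $\theta_-$. We state this first and prove it in the appendix.

\begin{Lemma}\label{lem:half}
Let $\tau=\log2$, $\nu\ge0$ and $|x_1|^2+|x_2|^2+\nu=1$. Then
\[
\EE\big(\tau-|x_1\xi_1+x_2\xi_2+\sqrt\nu\gamma|^2\big)_+\le\EE(\tau-|\gamma|^2)_+=\tau-\frac12 .
\]
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:half}]
(a) Keep only the first $s$ columns of $A$, and scale so that $\theta_+=1$. The resulting matrix has operator norm at most $1$ and rank at most $s$. Hence
\[
\sum_i\|a_i\|_2^2\le s,\qquad\sum_{i,j}|a_i^*a_j|^2\le s .
\]
Fix $0<\delta<\frac14$. Let $J=\{i:\|a_i\|_2^2>\delta s/m\}$, and define $\tau$ by $1-e^{-\tau}=\frac12+\delta$. For a standard complex Gaussian vector $x\in\CC^s$, put
\[
I=J^c\cup\{i\in J:|a_i^*x|^2\le\tau\|a_i\|_2^2\}.
\]
Then
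\begin{equation}\label{eq:means}
\EE|I|\ge(\tfrac12+\delta)m,\qquad\EE\|A_Ix\|_2^2\le\big(\delta+G(\tfrac12+\delta)\big)s .
\end{equation}
We use Gebelein's inequality \cite{Geb41}, in the form given by the Hermite expansion on $\CC=\mathbb R^2$: for unit vectors $b,b'$, the correlation between square-integrable functions of $b^*x$ and of $b'^*x$ is at most $|b^*b'|$. Together with the Cauchy--Schwarz inequality, it gives
\[
\operatorname{Var}|I|\le\frac14\sum_{i,j\in J}\frac{|a_i^*a_j|}{\|a_i\|_2\|a_j\|_2}\le\frac14\cdot\frac m{\delta s}\cdot m\sqrt s=\frac{m^2}{4\delta\sqrt s}.
\]
By Chebyshev's inequality, the event that $|I|\ge m/2$ and $\|x\|_2^2\ge(1-\delta)s$ has probability at least $1-(4\delta^3\sqrt s)^{-1}-(\delta^2s)^{-1}$. On this event $\|A_Ix\|_2^2\ge\theta_-(1-\delta)s$. Comparing with (\ref{eq:means}), we obtain
\[
\theta_-(1-\delta)\Big(1-\frac1{4\delta^3\sqrt s}-\frac1{\delta^2s}\Big)\le\delta+G(\tfrac12+\delta).
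\]
Choose $\delta$ small and then $s_0$ large. This gives $\theta_-<G_0+\eta$.

(b) The vector $a=(\xi_1,\xi_2,\gamma_3,\dots,\gamma_n)$ is isotropic, and it is subgaussian with an absolute constant. Take $\tau=\log2$. Lemma \ref{lem:half} gives $h\le\tau-\frac12$, so $\tau/2-h\ge G_0$. By Lemma \ref{lem:sample}, with positive probability the sampled matrix has the S-DRIP with $\theta_-=G_0-\eta/2$ and $\theta_+=1+\eta/2$. The ratio of these is at least $G_0-\eta$. All entries in the first two columns have modulus $m^{-1/2}$.
\end{proof}

\section{Conclusion}\label{sec:con}
Stable complex phase retrieval of dictionary-sparse signals follows from restricted isometry conditions on the linear measurements. For the $(\ell_p,\ell_2)$-DRIP with $p\ne2$ the optimal distortion is $\kappa_p$, and for PhaseLift on the whole space with $p=1$ it is $\kappa_*$. The S-DRIP gives a complex theory at small levels, but not at the level $\frac12$ used for real signals.

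Several points are not settled. For $p\ne1$ we proved the optimality of $\kappa_p$ only through a two-dimensional example. The threshold in (\ref{eq:ratio}) is known only within a factor of $3$. We do not know which levels between $\frac1{10}$ and $\frac12$ suffice with Gaussian constants, and Theorem \ref{thm:half} does not cover the ratio $G_0$ itself. Finally, our results on (\ref{model}) concern its global minimizers, and we give no efficient algorithm for finding them.

\appendix
\section*{Appendix}

\section{The Proof of Lemma \ref{lem:transfer}}
\begin{proof}
Rotate $\hat x$ so that $\|\hat x-x_0\|_2=d(\hat x,x_0)=:\Delta$. Put $z=D^*x_0$, $\hat z=D^*\hat x$ and $\sigma=\sigma_k(z)_q$. Let $T_0$ index $k$ entries of $z$ of largest modulus. From $\|\hat z\|_q\le\|z\|_q$ and H\"older's inequality,
\[
\|\hat z_{T_0^c}\|_q^q\le\sigma^q+\|(\hat z-z)_{T_0}\|_q^q\le\sigma^q+k^{1-q/2}\Delta^q .
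\]
For $j\notin T_0$ set $w_j=(|z_j|^2+|\hat z_j|^2)^{1/2}$. With $R=\sigma k^{1/2-1/q}$, we get
\begin{equation}\label{eq:w}
\|w\|_q^q\le k^{1-q/2}(\Delta^q+2R^q).
\end{equation}
Split $T_0^c$ into blocks $T_1,T_2,\dots$ of size $l=(t-1)k$, in order of decreasing $w_j$. The last block may be smaller. We claim that
\begin{equation}\label{eq:blocks}
\Sigma:=\sum_{j\ge2}\|w_{T_j}\|_2\le\min\Big\{1,\frac32\sqrt q\Big\}\,l^{\frac12-\frac1q}\|w\|_q .
\end{equation}
We may assume that $\Sigma>0$. Let $b>0$ be the smallest entry of $w$ on $T_1$. For $j\ge2$ put $\tau_j=\|w_{T_j}\|_q^q/(lb^q)\le1$, and let $\tau=\sum_{j\ge2}\tau_j$. Then $\|w_{T_2}\|_2\le b\sqrt{l\tau_2}$. For $j\ge3$, the entries of $w_{T_j}$ are at most $b\tau_{j-1}^{1/q}\le b\tau_{j-1}$. Therefore
\[
\Sigma\le b\sqrt l\,\big(\min\{1,\sqrt\tau\}+\tau\big),\qquad
\|w\|_q\ge bl^{1/q}(1+\tau)^{1/q}\ge bl^{1/q}(1+\tau/q).
\]
Now (\ref{eq:blocks}) follows from $1+\tau\le1+\tau/q$ and $\sqrt\tau+\tau\le(\frac12\sqrt q+q)(1+\tau/q)$.

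Let $T=T_0\cup T_1$, $x'=Dz_T$ and $\hat x'=D\hat z_T$. Since $x_0=Dz$ and $\hat x=D\hat z$, summing over the blocks gives
\[
\|x_0-x'\|_2+\|\hat x-\hat x'\|_2\le\sqrt2\,\Sigma,\qquad
\|A(x_0-x')\|_p+\|A(\hat x-\hat x')\|_p\le\sqrt2\,U\Sigma .
\]
Apply the lower bound in (\ref{eq:bilip}) to $x',\hat x'\in E_T$, and then use (\ref{eq:blocks}) and (\ref{eq:w}):
\[
\Delta\le d(\hat x',x')+\sqrt2\,\Sigma\le\frac\epsilon\lambda+\sqrt2\Big(1+\frac U\lambda\Big)\Sigma\le\frac\epsilon\lambda+\rho(\Delta^q+2R^q)^{1/q}.
\]
Taking $q$th powers yields $(1-\rho^q)\Delta^q\le(\epsilon/\lambda)^q+2\rho^qR^q$. The inequality $(y_1+y_2)^{1/q}\le2^{1/q-1}(y_1^{1/q}+y_2^{1/q})$ now gives (\ref{eq:error}).
\end{proof}

\section{The Proof of Lemma \ref{lem:moment}}
\begin{proof}
We use the identities
\begin{equation}\label{eq:laplace}
\EE e^{-\zeta|w+\sqrt\nu\gamma|^2}=\frac1{1+\zeta\nu}\exp\Big(-\frac{\zeta|w|^2}{1+\zeta\nu}\Big),\qquad
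\sqrt y=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-\zeta y}}{\zeta^{3/2}}\,d\zeta .
\end{equation}
They show that $R(y):=\EE|\sqrt y+\gamma|$ is smooth and concave on $[0,\infty)$. For $\nu>0$ we have $\EE|w+\sqrt\nu\gamma|=\sqrt\nu R(|w|^2/\nu)$.

\emph{Proof of (\ref{eq:upper}).} The cases $w=0$ and $\nu=0$ are equalities. So we must show that $R(y)<Q(y):=\sqrt{y+\pi/4}$ for $y>0$. The function $\sqrt\nu R(|w|^2/\nu)$ solves the heat equation $\partial_\nu=\partial_w\partial_{\bar w}$. At $\nu=1$ this says that
\[
\mathcal LR:=yR''+(1+y)R'-\tfrac12R=0 .
\]
Direct computation gives
\[
4Q^3\mathcal LQ=\frac\pi2\Big(1-\frac\pi4\Big)-\Big(\frac\pi2-1\Big)y,
\]
which is first positive and then negative. The function $\Omega=ye^y(Q'R-QR')$ satisfies $\Omega(0)=0$ and $\Omega'=e^yR\,\mathcal LQ$. So $\Omega$ is positive near $0$ and changes sign at most once. Since $(Q/R)'$ has the sign of $\Omega$, the quotient $Q/R$ first increases strictly, and after that it can only decrease strictly. It equals $1$ at $0$ and tends to $1$ at infinity. Hence $Q/R>1$ on $(0,\infty)$.

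\emph{Proof of (\ref{eq:lower}).} The case $x_1=x_2=0$ is clear, so we may scale to $|x_1|^2+|x_2|^2=1$. By the concavity of $R$ and (\ref{eq:convex}), it suffices to treat $W=(\xi_1+\xi_2)/\sqrt2$. Put $\psi(\nu)=\EE|W+\sqrt\nu\gamma|$. We need $\psi(\nu)\ge\mu_1\sqrt{1+\pi\nu/4}$, where $\mu_1=2\sqrt2/\pi=\psi(0)$.

The moments $b_j=\EE\cos^{2j}\phi$ decrease, and they begin $1,\frac12,\frac38,\frac5{16}$. For $0\le z\le2$ we have $b_j(1+z)\le1+z/(2j+1)$, as one checks at $z=0$ and $z=2$. Multiply by $z^{2j}/(2j)!$ and sum over $j\ge0$. This gives $(1+z)\EE e^{-z\cos\phi}\le e^z$, that is,
\[
\EE e^{-z|W|^2}\le\frac1{1+z}\qquad(0\le z\le2).
\]
If $\nu\ge\frac12$, then $z=\zeta/(1+\zeta\nu)\le2$ for all $\zeta>0$. By (\ref{eq:laplace}),
\[
\EE e^{-\zeta|W+\sqrt\nu\gamma|^2}\le\frac1{1+\zeta(1+\nu)}=\EE e^{-\zeta(1+\nu)|\gamma|^2},
\]
and therefore
\[
\psi(\nu)^2\ge\frac\pi4(1+\nu)\ge\frac8{\pi^2}\Big(1+\frac{\pi\nu}4\Big)\qquad(\nu\ge\tfrac12).
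\]

It remains to treat $0\le\nu\le\frac12$. A rotation invariant variable $Z$ satisfies $\EE|Z|=\frac\pi2\EE|\operatorname{Re}Z|=\int_0^\infty(1-\EE\cos(r\operatorname{Re}Z))r^{-2}\,dr$. Writing $J_0(r)=\EE\cos(r\cos\phi)$, we obtain
\[
\psi(\nu)=\int_0^\infty\Big(1-J_0(r/\sqrt2)^2e^{-\nu r^2/4}\Big)\frac{dr}{r^2}.
\]
Thus $\psi$ is concave. The inequality $\psi(\nu)\ge\mu_1(1+\pi\nu/8)$ holds at $\nu=0$. It also holds at $\nu=\frac12$, because $\sqrt{3\pi/8}>1.08>\mu_1(1+\pi/16)$. So it holds on $[0,\frac12]$. Since $1+\pi\nu/8\ge\sqrt{1+\pi\nu/4}$, the proof is complete.
\end{proof}

\section{The Proof of Lemma \ref{lem:half}}
\begin{proof}
By continuity we may assume that $0<\nu<1$. Put $r=1-\nu$ and
\[
F(y)=\EE\big(\tau-|\sqrt{ry}+\sqrt\nu\gamma|^2\big)_+ .
\]
The left side of the claim is $\EE F(Y_b)$ for some $b\in[0,1]$. The right side is $\EE F(|\gamma_1|^2)$, since $\sqrt r\gamma_1+\sqrt\nu\gamma$ is a standard complex Gaussian.

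\emph{Step 1: a formula for $F''$.} Let $\pi_j(z)=e^{-z}z^j/j!$, and let $\Gamma_j$ be a sum of $j$ independent exponential variables of mean $1$. By (\ref{eq:laplace}), the law of $|\sqrt{ry}+\sqrt\nu\gamma|^2$ is the mixture of the laws of $\nu\Gamma_{j+1}$ with weights $\pi_j(ry/\nu)$. Thus $F(y)=\sum_{j\ge0}\pi_j(ry/\nu)f_j$, where
\[
f_j=\EE(\tau-\nu\Gamma_{j+1})_+=\nu\int_0^{\tau/\nu}\PP(\Gamma_{j+1}\le z)\,dz .
\]
We have $f_j-f_{j+1}=\nu\PP(\Gamma_{j+2}\le\tau/\nu)$, and so $f_j-2f_{j+1}+f_{j+2}=\nu\pi_{j+2}(\tau/\nu)$. Differentiating the series twice gives
\begin{equation}\label{eq:F2}
F''(y)=\frac{r^2}\nu\sum_{j\ge0}\pi_j(ry/\nu)\,\pi_{j+2}(\tau/\nu)\ge0 .
\end{equation}
By (\ref{eq:convex}), it suffices to take $b=1$. Put $S(z)=\EE(Y_1-z)_+$. Both $Y_1$ and $|\gamma_1|^2$ have mean $1$, so Taylor's formula gives
\begin{equation}\label{eq:diff}
\EE F(Y_1)-\EE F(|\gamma_1|^2)=\int_0^\infty F''(z)\big(S(z)-e^{-z}\big)\,dz .
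\end{equation}

\emph{Step 2: a polynomial majorant.} We claim that
\begin{equation}\label{eq:poly}
e^zS(z)\le P(z):=1+0.12z-0.2z^2+0.03z^3\qquad(z\ge0).
\end{equation}

Let $0\le z\le1$. The function $\EE(z-Y_1)_+=\frac2\pi\int_0^z\arcsin\sqrt{y/2}\,dy$ equals $1/\pi$ at $z=1$. Its quotient by $z^{3/2}$ is increasing, because $(\arcsin y)/y$ is. Also $\sqrt z/\pi\le0.11+0.231z$, since $4\cdot0.11\cdot0.231>\pi^{-2}$. Hence
\[
S(z)\le1-z+z^{3/2}/\pi\le1-0.89z+0.231z^2 .
\]
The Taylor series of $e^z(1-0.89z+0.231z^2)$ begins with $1+0.11z-0.159z^2$. Its coefficients of degree at least $4$ are positive, and those of degree at least $3$ sum to $0.341e-0.951<-0.024$. It follows that $e^zS(z)\le1+0.11z-0.159z^2-0.024z^3$. So
\[
P(z)-e^zS(z)\ge z(0.01-0.041z+0.054z^2)\ge0,
\]
as the quadratic has negative discriminant.

Let $z=1+w$ with $0\le w\le1$. The function $S$ is convex, with $S(1)=1/\pi$ and $S(2)=0$. Hence
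\[
e^zS(z)\le\frac e\pi e^w(1-w)\le\frac e\pi\Big(1-\frac{w^2}2\Big)\le0.87-0.43w^2 .
\]
Since $P(1+w)=0.95-0.19w-0.11w^2+0.03w^3$, we get $P(z)-e^zS(z)\ge0.08-0.19w+0.32w^2>0$.

Let $z\ge2$. Then $S(z)=0$. The identity $P(z)=0.03(z-4)^2(z+\frac43)+0.04(9-z)$ shows that $P(z)\ge0$ for $z\le9$. For $z\ge9$ we have $0.03z^3\ge0.2z^2$. This proves (\ref{eq:poly}).

\emph{Step 3: integration.} Let $Z$ be a Poisson variable with mean $\Lambda=r\tau/\nu$. Since $r+\nu=1$,
\[
\int_0^\infty\pi_j(rz/\nu)e^{-z}z^l\,dz=r^j\nu^{l+1}\frac{(j+l)!}{j!}.
\]
With (\ref{eq:F2}), this gives
\[
\int_0^\infty F''(z)e^{-z}z^l\,dz=r^2\tau^2e^{-\tau}\nu^{l-2}\,\EE\frac{(Z+l)!}{(Z+2)!}\qquad(l=1,2,3).
\]
Moreover,
\[
\EE\frac1{Z+2}=\frac{\Lambda-1+e^{-\Lambda}}{\Lambda^2}\le\min\Big\{\frac12,\frac1{1+\Lambda}\Big\}.
\]
By (\ref{eq:poly}), the difference (\ref{eq:diff}) is therefore at most $r^2\tau^2e^{-\tau}(\min\{B_1(\nu),B_2(\nu)\}-0.2)$, where
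\[
B_1(\nu)=\frac{0.12}{\nu+r\tau}+0.03(3\nu+r\tau),\qquad
B_2(\nu)=\frac{0.12}{2\nu}+0.03(3\nu+r\tau).
\]
With $r=1-\nu$, both functions are convex in $\nu$. For $\tau=\log2$ we have
\[
B_1(0)<0.194,\qquad B_1(0.4)<0.196,\qquad B_2(0.4)<0.199,\qquad B_2(1)=0.15 .
\]
Thus $B_1<0.2$ on $[0,0.4]$ and $B_2<0.2$ on $[0.4,1]$. Hence (\ref{eq:diff}) is negative.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CGH25} M. Cam\'u\~nez, E. Garc\'ia-S\'anchez and D. de Hevia, A characterization of complex stable phase retrieval in Banach lattices, arXiv:2504.06693.
\bibitem{CEN11} E. J. Cand\`es, Y. C. Eldar, D. Needell and P. Randall, Compressed sensing with coherent and redundant dictionaries, \emph{Appl. Comput. Harmon. Anal.} 31 (2011).
\bibitem{CL14} E. J. Cand\`es and X. Li, Solving quadratic equations via PhaseLift when there are about as many equations as unknowns, \emph{Found. Comput. Math.} 14 (2014).
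\bibitem{CSV13} E. J. Cand\`es, T. Strohmer and V. Voroninski, PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming, \emph{Comm. Pure Appl. Math.} 66 (2013).
\bibitem{CH22} M. Cao and W. Huang, Sparse phase retrieval via $\ell_p$ $(0<p\le1)$ minimization, \emph{Int. J. Wavelets Multiresolut. Inf. Process.} 20 (2022).
\bibitem{CS08} R. Chartrand and V. Staneva, Restricted isometry properties and nonconvex compressive sensing, \emph{Inverse Problems} 24 (2008).
\bibitem{DR19} J. C. Duchi and F. Ruan, Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval, \emph{Inf. Inference} 8 (2019).
\bibitem{FDVJ20} T. Feuillen, M. E. Davies, L. Vandendorpe and L. Jacques, $(\ell_1,\ell_2)$-RIP and projected back-projection reconstruction for phase-only measurements, arXiv:1912.02880.
\bibitem{FOPT24} D. Freeman, T. Oikhberg, B. Pineau and M. A. Taylor, Stable phase retrieval in function spaces, \emph{Math. Ann.} 390 (2024).
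\bibitem{Gao17} B. Gao, The $\ell_1$-analysis in phase retrieval with redundant dictionary, \emph{J. Fourier Anal. Appl.} 23 (2017).
\bibitem{GWX16} B. Gao, Y. Wang and Z. Xu, Stable signal recovery from phaseless measurements, \emph{J. Fourier Anal. Appl.} 22 (2016).
\bibitem{Geb41} H. Gebelein, Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung, \emph{Z. Angew. Math. Mech.} 21 (1941).
\bibitem{HX25} H. Huo and L. Xiao, Sparse phase retrieval with redundant dictionary via $\ell_q$ $(0<q\le1)$-analysis model, arXiv:2506.04576.
\bibitem{IVW17} M. Iwen, A. Viswanathan and Y. Wang, Robust sparse phase retrieval made easy, \emph{Appl. Comput. Harmon. Anal.} 42 (2017).
\bibitem{KS20} F. Krahmer and D. St\"oger, Complex phase retrieval from subgaussian measurements, \emph{J. Fourier Anal. Appl.} 26 (2020).
\bibitem{MZ39} J. Marcinkiewicz and A. Zygmund, Quelques in\'egalit\'es pour les op\'erations lin\'eaires, \emph{Fund. Math.} 32 (1939).
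\bibitem{Ver18} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{VX16} V. Voroninski and Z. Xu, A strong restricted isometry property, with an application to phaseless compressed sensing, \emph{Appl. Comput. Harmon. Anal.} 40 (2016); arXiv:1404.3811.
\bibitem{WX14} Y. Wang and Z. Xu, Phase retrieval for sparse signals, \emph{Appl. Comput. Harmon. Anal.} 37 (2014).
\bibitem{XH25} L. Xia and H. Huo, Stable recovery of complex dictionary-sparse signals from phaseless measurements, arXiv:2506.03961.
\bibitem{XX21} Y. Xia and Z. Xu, The recovery of complex sparse signals from few phaseless measurements, \emph{Appl. Comput. Harmon. Anal.} 50 (2021).
\bibitem{XX24} Y. Xia and Z. Xu, Instance optimality in phase retrieval, arXiv preprint.
\end{thebibliography}

\end{document}
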